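# Fast and Minimax Rates for the Multiclass Classification of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classification of event sequences drawn from a mixture of linear Hawkes processes, given $n$ labeled paths on a fixed time window. For a $d$-dimensional family of triggering kernels, the known bound on the excess risk is $(d\log n/n)^{1/2}$. We show that the model itself supplies a margin condition, which improves the exponent $1/2$. For kernels described by $d$ parameters through sums of exponentials or Laguerre functions, a plug-in classifier has excess risk $O(n^{-(d+1)/(2d)})$ for every fixed mixture. This gives $n^{-3/4}$ for the usual exponential kernels. For these families we determine the minimax risk up to constants, jointly in $n$ and in the separation between the classes. For general parametric families, the rate is polynomially faster than $n^{-1/2}$ whenever the true kernels are analytic. Without separation or smoothness, we prove matching upper and lower bounds and remove the logarithm for the standard families.

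## 1 Introduction

Spike trains and streams of messages are sequences of events in which each occurrence may trigger later ones. The processes of Hawkes (1971) are the standard model for such data, and Lukasik et al. (2016) used them for classification. This paper asks how fast the optimal classifier can be learned from $n$ labeled sequences observed on a fixed interval $[0,T]$.

The theory of this problem begins with Denis et al. (2022), whose model we adopt: $K$ classes share a baseline intensity and differ through their kernels. For a kernel family with entropy of order $d\log(1/\varepsilon)$, their main result bounds the excess risk by $C(d\log n/n)^{1/2}$. It requires sample splitting, without which their exponent is $1/4$. Their proofs give constants that depend on $K$ and on the smallest class probability. Denis et al. (2024) treat sparse multivariate processes and again obtain the exponent $1/2$. We know of no faster rate and of no lower bound for this model. For Cox and Poisson processes, see Biau et al. (2015), Cholaquidis et al. (2017) and Pawlak et al. (2023).

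Faster rates usually come from the margin condition of Mammen & Tsybakov (1999); see Audibert & Tsybakov (2007) for plug-in rules. For trajectories, this condition has been studied in the white noise model by Gadat et al. (2020), and for diffusions by Denis & Ella-Mintsa (2025) and Meng & Reiß (2026). The last paper obtains the rate $1/n$, up to logarithms, for two Ornstein–Uhlenbeck classes with separated constant drifts. Hawkes processes behave differently. Their log-likelihood ratio has an atom at the empty path, and it can be very flat when two kernels meet.

Our main result is Theorem 4.4. For the standard $d$-parameter families, and classes separated by $\Delta$, the minimax excess risk is of order

$$n^{-1/2}\,(1\vee n\Delta^2)^{-1/(2d)} .$$

Every mixture is separated by some $\Delta>0$, and the classifier does not use $\Delta$. On these families the exponent $1/2$ is therefore replaced by $(d+1)/(2d)$ with no additional assumption. The proof rests on a symmetry: translating all the events of a path preserves their mutual lags, so it changes the likelihood only through the compensator.

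Section 2 describes the model. Section 3 gives the margin inequality and its consequence for plug-in rules. Section 4 contains the procedure, its rates and the lower bounds. Section 5 treats examples, and Section 6 discusses what remains open. The proofs follow the references.

## 2 General framework

Section 2.1 fixes the notation, and Section 2.2 recalls the optimal classifier.

### 2.1 Statistical setting

The label $Y\in\{1,\dots,K\}$, $K\ge2$, has unknown distribution $\mathbf p^*$. For $\theta=(\mu,h)$, let $P_\theta$ be the law of the point process $N$ on $[0,T]$, with no event before time $0$ and with intensity

$$\lambda_\theta(t)=\mu+\sum_{T_i<t}h(t-T_i).$$

Given $Y=k$, the path $\mathcal T=(T_1,\dots,T_{N_T})$ has law $P_{\theta_k^*}$, where $\theta_k^*=(\mu^*,h_k^*)$. A *model* is a triple $(\mathbf p^*,\mu^*,\mathbf h^*)$.

**Likelihood** Let $S_m=\{0<t_1<\dots<t_m<T\}$ and $S_0=\{\emptyset\}$. Let $\nu$ be the Lebesgue measure on each $S_m$, $m\ge1$, with a unit mass at $\emptyset$. Then $P_\theta$ has $\nu$-density $f_\theta=e^{F_\theta}$ (Daley & Vere-Jones, 2003, Section 7.2), where

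$$F_\theta(t_1,\dots,t_m)=-\mu T-\sum_{i=1}^m\int_0^{T-t_i}h+\sum_{i=1}^m\log\Big(\mu+\sum_{l<i}h(t_i-t_l)\Big).\tag{1}$$

**Norms** We write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$, and $\|\varphi\|_{C^s}=\max_{i\le s}\|\varphi^{(i)}\|_\infty$. The integral norms always carry a weight:

$$\|\varphi\|_s^s=\int_0^T(T-u)|\varphi(u)|^s\,du\quad(s=1,2),\qquad \varrho^2(\theta,\theta')=|\mu-\mu'|^2+\|h-h'\|_2^2 .$$

The same weight appears in the spike train model of Chan & Loh (2007).

### 2.2 Bayes rule

The risk of a classifier $g$ is $\mathcal R(g)=\mathbb P(g(\mathcal T)\ne Y)$. Put $q_k^*=p_k^*f_{\theta_k^*}$. The Bayes classifier is $g^*\in\operatorname{argmax}_kq_k^*$, and the excess risk is

$$\mathcal E(g)=\mathcal R(g)-\mathcal R(g^*)=\int\big(q^*_{g^*(x)}(x)-q^*_{g(x)}(x)\big)\,\nu(dx).\tag{2}$$

When the weights are positive, we set $\ell_{jk}=\log(q_j^*/q_k^*)$.

## 3 Plug-in type classifier

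We state the assumptions in Section 3.1, define plug-in rules in Section 3.2, and bound their excess risk in Section 3.3.

### 3.1 Assumptions

The first assumption is in force throughout.

**Assumption 3.1.** *We have $\theta_k^*\in\Theta=[\underline\mu,\overline\mu]\times\mathcal H$ for all $k$, where $\underline\mu>0$ and $\mathcal H$ is a set of Borel functions from $[0,T]$ to $[0,A]$.*

The set $\Theta$ is known. No stability condition is needed. Unless stated otherwise, the positive constants $c,C$ depend only on $T,A,\underline\mu,\overline\mu$. The next two assumptions serve only for the fast rates.

**Assumption 3.2** (Separation)**.** *For some $p_0>0$ and $\Delta\in(0,1]$, we have $\min_kp_k^*\ge p_0$, and each of the numbers*

$$\max_ip_i^*-p_k^*,\qquad |p_j^*-p_k^*|+\|h_j^*-h_k^*\|_\infty\qquad(1\le j,k\le K)$$

*is either zero or at least $\Delta$.*

Exact ties are allowed. Hence every model with positive weights satisfies this assumption for some $p_0$ and $\Delta$.

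**Assumption 3.3** (Finite contact)**.** *For some integer $r\ge1$ and some $L\geq1$, the kernels $h_k^*$ are of class $C^{r+1}$ with $\|h_k^*\|_{C^{r+1}}\le L$. For each difference $\delta=h_j^*-h_k^*$, there is a sign $\varsigma\in\{-1,1\}$ such that*

$$\max\big\{\varsigma\delta(u),\,|\delta'(u)|,\dots,|\delta^{(r-1)}(u)|\big\}\ge\|\delta\|_{C^{r+1}}/L,\qquad u\in[0,T].\tag{3}$$

For $r=1$, this means that distinct kernels never meet. Kernels that are real analytic on a neighborhood of $[0,T]$ always satisfy the assumption for some $r$ and $L$. Indeed, either $\delta$ is constant, or $\delta'$ has finitely many zeros in $[0,T]$, each of finite order.

### 3.2 Definitions

Given a probability vector $\mathbf p$ and parameters $\theta_k=(\mu_k,h_k)\in\Theta$, put $q_k=p_kf_{\theta_k}$. The associated plug-in classifier is

$$g(\emptyset)\in\operatorname*{argmax}_kp_k,\qquad g(x)\in\operatorname*{argmax}_kq_k(x)\quad(x\ne\emptyset).\tag{4}$$

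The empty path is treated separately because it has the same probability in all classes. For $s\in\{2,\infty\}$, the parameter error is

$$e_s=\max_k\big(|p_k-p_k^*|+|\mu_k-\mu^*|+\|h_k-h_k^*\|_s\big).$$

### 3.3 Properties

We first compare distances between laws with distances between parameters.

**Proposition 3.4.** *For all $\theta,\theta'\in\Theta$,*

$$c\,\varrho^2(\theta,\theta')\le\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2d\nu\le \mathrm{KL}(P_\theta,P_{\theta'})\le C\varrho^2(\theta,\theta'),$$

$$c\big(|\mu-\mu'|+\|h-h'\|_1\big)\le \mathrm{TV}(P_\theta,P_{\theta'})\le C\big(|\mu-\mu'|+\|h-h'\|_1\big).$$

The next result is the key to the fast rates. It is a margin inequality on the nonempty paths.

**Proposition 3.5.** *Grant Assumptions 3.2 and 3.3, and suppose that $(p_j^*,h_j^*)\ne(p_k^*,h_k^*)$. For all $m\ge1$ and $\eta>0$,*

$$P_{\theta_j^*}\big(N_T=m,\ |\ell_{jk}|\le\eta\big)\le Cm^C\Big(\frac\eta\Delta\Big)^{1/r}P_{\theta_j^*}(N_T=m),$$

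*where $C$ also depends on $r$ and $L$.*

The exponent does not deteriorate with the number of events, and the prefactor is only polynomial in $m$. The bound can therefore be summed over $m$.

**Corollary 3.6.** *Grant Assumptions 3.2 and 3.3. Every plug-in classifier satisfies*

$$\mathcal E(g)\le C\min\Big\{e_\infty\Big(\frac{e_\infty}\Delta\Big)^{1/r},\ e_2\Big(\frac{e_2}\Delta\Big)^{1/(2r+1)}\Big\},$$

*where $C$ also depends on $K,p_0,r,L$.*

The corresponding bound of Denis et al. (2022) is linear in $e_\infty$ for small errors.

## 4 Classification procedure

Section 4.1 defines the classifier and Section 4.2 gives its rates. Section 4.3 shows what is possible without separation.

### 4.1 Estimation strategy

We observe $n$ independent copies $(\mathcal T^i,Y^i)$ of $(\mathcal T,Y)$. We measure the size of $\mathcal H$ by a metric dimension, following Le Cam (1973) and Birgé (1983).

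**Assumption 4.1.** *The number $D\ge1$, which may depend on $n$, has the following property. For every $\varepsilon\ge\sqrt{D/n}$, each subset of $\mathcal H$ of $\|\cdot\|_2$-diameter at most $2\varepsilon$ is a union of at most $e^D$ sets of diameter at most $\varepsilon$.*

A subset of a $d$-dimensional linear space admits $D=3d$, by the usual volume argument. Up to a constant factor in $d$, the entropy assumption of Denis et al. (2022) reads

$$\log\mathcal N(\mathcal H,\|\cdot\|_\infty,\varepsilon)\le d\log(eA/\varepsilon),\qquad0<\varepsilon\le A,\tag{5}$$

where $\mathcal N$ is the covering number. For $1\le d\le n$, it implies Assumption 4.1 with $D=Cd\log(en/d)$.

**Resulting estimator** Let $n_k$ be the number of paths with label $k$, and let $\hat p_k=n_k/n$. If $n_k=0$, choose any $\hat\theta_k\in\Theta$. Otherwise:

1. Take maximal subsets of $[\underline\mu,\overline\mu]$ and of $(\mathcal H,\|\cdot\|_2)$ whose points are more than $\sqrt{D/n_k}$ apart, chosen as functions of $n_k$ only.
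2. Let $\hat\theta_k$ maximize $\sum_{i:Y^i=k}F_\theta(\mathcal T^i)$ over the product of these two finite sets.

The classifier $\hat g$ is the rule (4) built from $\hat{\mathbf p}$ and $(\hat\theta_k)_k$. It involves no sample splitting and uses none of $p_0,\Delta,r,L$.

### 4.2 Rates of convergence

Put $a=e^{-AT}/2$. Let $\mathcal N_0\le\infty$ be the least number of Borel functions $\bar h:[0,T]\to[0,A]$ such that every $h\in\mathcal H$ satisfies $h\le\bar h$ and $\int_0^T(\bar h-h)\le a$ for one of them.

**Theorem 4.2.** *Grant Assumption 4.1. For every $K$ and every $\mathbf p^*$,*

$$\mathbb E[\mathcal E(\hat g)]\le C\sqrt{\frac{(K\wedge\mathcal N_0)\,D}{n}} .$$

The number $\mathcal N_0$ is finite under (5). If the kernels have total variation at most $V$, step function majorants show that it is bounded in terms of $A,T,V$ alone. In both cases the bound is uniform in the number of classes and in their weights.

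The same classifier achieves fast rates.

**Theorem 4.3.** *Grant Assumptions 3.2, 3.3 and 4.1. Then*

$$\mathbb E[\mathcal E(\hat g)]\le C\sqrt{\frac Dn}\Big(\frac D{n\Delta^2}\Big)^{1/(4r+2)}.\tag{6}$$

*If moreover $\|h-h'\|_\infty\le L\|h-h'\|_2$ for all $h,h'\in\mathcal H$, then*

$$\mathbb E[\mathcal E(\hat g)]\le C\sqrt{\frac Dn}\Big(\frac D{n\Delta^2}\Big)^{1/(2r)}.\tag{7}$$

*Here $C$ also depends on $K,p_0,r,L$.*

For the standard families, Assumptions 3.3 and 4.1 and the norm comparison hold automatically. Fix $B>0$. Let $\mathcal V_d$ be the set of functions $\varphi$ on $[0,T]$ that solve

$$\Big(\frac{\mathrm d}{\mathrm du}+\beta_1\Big)\cdots\Big(\frac{\mathrm d}{\mathrm du}+\beta_d\Big)\varphi=0\quad\text{for some }\beta_1,\dots,\beta_d\in[0,B].$$

Write $J\varphi=(\varphi(T),\varphi'(T),\dots,\varphi^{(d-1)}(T))$. We say that $\mathcal H$ has *order $d$* if its elements and their pairwise differences belong to $\mathcal V_d$. Such a family is *full* if $J(\mathcal H)$ has nonempty interior in $\mathbb R^d$. For instance, the exponential kernels form a full family of order $2$ (Section 5).

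**Theorem 4.4.** *Let $\mathcal H$ have order $d$, let $0<p_0<1/K$, and let $\mathcal M(\Delta)$ be the set of models satisfying Assumptions 3.1 and 3.2. Then Assumption 4.1 holds with a constant $D$, and for all $n\ge1$ and $\Delta\in(0,1]$,*

$$\sup_{\mathcal M(\Delta)}\mathbb E[\mathcal E(\hat g)]\le C\,n^{-1/2}(1\vee n\Delta^2)^{-1/(2d)}.$$

*If $\mathcal H$ is full, then for all $n\ge n_0$ and $0<\Delta\le\Delta_0$,*

$$\inf_{\tilde g}\sup_{\mathcal M(\Delta)}\mathbb E[\mathcal E(\tilde g)]\ge c\,n^{-1/2}(1\vee n\Delta^2)^{-1/(2d)},$$

*where the infimum is over all classifiers built from the sample. The constants $c,C,n_0,\Delta_0$ depend only on $\Theta,T,A,B,d,K,p_0$.*

For a fixed model, separation is not an assumption, and we obtain the following statements.

**Corollary 4.5.** *Fix any model with positive weights.*

1. *If $\mathcal H$ has order $d$, then $\mathbb E[\mathcal E(\hat g)]=O(n^{-(d+1)/(2d)})$. If in addition distinct true kernels never meet on $[0,T]$, the rate is $O(1/n)$.*
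2. *If $\mathcal H$ satisfies (5) and the true kernels are analytic on a neighborhood of $[0,T]$, then $\mathbb E[\mathcal E(\hat g)]=O(n^{-1/2-\gamma})$ for some $\gamma>0$.*

**Alternative strategy** Denis et al. (2022) also consider kernels of the form $(\sum_{i\le d}\vartheta_i\psi_i)_+$, which need not lie in a $d$-dimensional linear space. For them, the minimum distance method of Yatracos (1985) removes the logarithm.

**Proposition 4.6.** *If the elements of $\mathcal H$ are positive parts of functions from a $d$-dimensional linear space, then some plug-in classifier $\tilde g$ satisfies $\mathbb E[\mathcal E(\tilde g)]\le C\sqrt{Kd/n}$ for every model.*

### 4.3 Lower bounds without separation

Yang (1999) showed that, for rich nonparametric classes, classification is as hard as estimation. The following result is in the same spirit, but it needs only a local packing.

**Theorem 4.7.** *Let $K=2$, with known weights $(1/2,1/2)$ and known baseline. Suppose that $\mathcal H$ contains $M\ge2$ kernels whose pairwise differences satisfy $\|h-h'\|_2\le\varepsilon$ and $\|h-h'\|_1\ge\kappa\varepsilon$, where $\kappa\in(0,1]$. If $n\varepsilon^2\le c\kappa^2\log M$, then*

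$$\inf_{\tilde g}\sup_{h_1^*,h_2^*\in\mathcal H}\mathbb E[\mathcal E(\tilde g)]\ge c\kappa\varepsilon .$$

**Corollary 4.8.** *Let $K=2$ and $1\le d\le n$. The minimax excess risk is of order*

1. *$\sqrt{d\log(en/d)/n}$ for the worst family satisfying (5);*
2. *$\sqrt{d/n}$ for the worst family contained in a $d$-dimensional linear space;*
3. *$n^{-s/(2s+1)}$ for the $[0,A]$-valued functions of a Hölder ball of smoothness $s>0$, with constants that also depend on the ball.*

### 4.4 Comments

**The logarithm** By Corollary 4.8, a bound that is uniform over the families satisfying (5) must keep a logarithm. The extremal family depends on $n$.

**The gap between weights** The first condition on $\Delta$ in Assumption 3.2 cannot be dropped from a uniform bound. For $K=2$ and any kernels, the weights $p_1^*=1/2\pm c/\sqrt n$ cannot be reliably distinguished. They call for opposite decisions on the empty path, which costs a multiple of $n^{-1/2}$.

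**Other estimators** Corollary 3.6 is deterministic. On a family of order $d$, any estimators with values in $\Theta$ and $\mathbb E[e_\infty^2]=O(1/n)$ give the rate $n^{-(d+1)/(2d)}$.

## 5 Examples

**Sums of exponentials** Consider the kernels $\sum_{i=1}^s\alpha_i\beta_ie^{-\beta_it}$, with $\alpha_i>0$, $\sum_i\alpha_i<1$ and $0<\beta_i\le B$. This family has order $2s$. With $w_i=\alpha_i\beta_ie^{-\beta_iT}$, we have $h^{(l)}(T)=\sum_iw_i(-\beta_i)^l$. Up to sign, the Jacobian of $Jh$ in $(w,\beta)$ is $\prod_iw_i$ times a confluent Vandermonde determinant. It is nonzero for distinct $\beta_i$, so the family is full.

For fixed small $\Delta$, the minimax rate is therefore $n^{-(2s+1)/(4s)}$. Neither a lower bound on the $\alpha_i$ nor a gap between the $\beta_i$ is needed. The case $s=1$ is the exponential family of Denis et al. (2022), for which the rate is $n^{-3/4}$.

**Laguerre kernels** Fix $\beta\in(0,B]$ and take all functions $P(t)e^{-\beta t}$ with values in $[0,A]$, where $P$ is a polynomial of degree less than $d$. This family has order $d$. It contains a neighborhood of $\frac A2e^{-\beta t}$ in a linear space on which $J$ is bijective, so it is full. The minimax rate for fixed small $\Delta$ is $n^{-(d+1)/(2d)}$.

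**Power laws** The kernels $\alpha(1+t)^{-\beta}$, with $0<\alpha\le A$ and $0\le\beta\le B$, form a family of order $2$ in the variable $\log(1+t)$. This smooth change of variable preserves all our norms, and inequality (3) with $r=2$, up to constants. Lemma A.2 and (7) then give the upper bound $O(n^{-3/4})$.

## 6 Discussion

The rate at which Hawkes processes can be classified depends on the order of contact between the kernels. In a full family of order $d$, two kernels can share $d-1$ Taylor coefficients at a point. The lower bound shows that paths with a single event then already force the rate $n^{-(d+1)/(2d)}$. Proposition 3.5 shows that longer paths do no worse.

Several questions remain. We do not claim that the exponent in (6) is optimal. We have not optimized the dependence on $T$, nor the dependence on $d$ and $K$ in Theorem 4.4. Finally, maximization over a net is practical only in small dimension.

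# Proofs

Section A contains three lemmas, and Section B proves the results in the order in which they were stated. Constants may change from one occurrence to the next, with the dependence allowed by the statement being proved.

## A Technical results

**Lemma A.1.** *If $\underline\mu\le\mu\le\overline\mu$ and $h:[0,T]\to[0,A]$ is Borel, then $\mathbb E_{(\mu,h)}[e^{aN_T}]\le C$. Consequently all moments of $N_T$ and of $\lambda_{(\mu,h)}(t)$ are uniformly bounded.*

*Proof.* By thinning, $N$ is dominated by the birth process that jumps from $i$ to $i+1$ at rate $\overline\mu+Ai$. At time $T$, this process has generating function

$$z\mapsto\Big(\frac{e^{-AT}}{1-(1-e^{-AT})z}\Big)^{\overline\mu/A}.$$

It is finite at $z=e^a$, since $(1-2a)e^a<1$. Finally, $\lambda_{(\mu,h)}(t)\le\overline\mu+AN_T$. □

**Lemma A.2.** *For $\varphi\in\mathcal V_d$, the following hold with constants depending only on $d,B,T$.*

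1. *The quantities $|J\varphi|$, $\int_0^T|\varphi|$, $\|\varphi\|_2$, $\|\varphi\|_\infty$ and $\|\varphi\|_{C^{d+1}}$ are comparable.*
2. *The function $\varphi$ satisfies (3) with $r=d$.*
3. *If $J\varphi=(0,\dots,0,z)$ with $z\neq0$, then $\varphi$ has constant sign on $[0,T)$.*

*Proof.* The solution $\varphi\in C^{d+1}[0,T]$ depends continuously on $(\beta,J\varphi)$, and it is nonzero when $J\varphi\ne0$. Each quantity in item 1 is thus continuous and positive on the compact set $[0,B]^d\times\{|J\varphi|=1\}$. Item 1 follows by homogeneity.

Put $\varphi_0=\varphi$ and $\varphi_{i+1}=\varphi_i'+\beta_{i+1}\varphi_i$, so that $\varphi_d=0$. For $u,v\in[0,T]$,

$$\varphi_i(v)=e^{-\beta_{i+1}(v-u)}\varphi_i(u)+\int_u^ve^{-\beta_{i+1}(v-w)}\varphi_{i+1}(w)\,dw.\tag{8}$$

Hence $\|\varphi_i\|_\infty\le e^{BT}(\min|\varphi_i|+T\|\varphi_{i+1}\|_\infty)$.

Suppose that $\varphi\ne0$. Let $R=1\vee2Te^{BT}$, and choose $i<d$ maximizing $R^i\|\varphi_i\|_\infty$. Then $\|\varphi_{i+1}\|_\infty\le\|\varphi_i\|_\infty/R$, so

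$$\min|\varphi_i|\ge\tfrac12e^{-BT}\|\varphi_i\|_\infty\ge\tfrac12e^{-BT}R^{-d}\|\varphi\|_\infty .$$

In particular $\varphi_i$ has a constant sign $\varsigma$. Moreover $\varphi_i=\sum_{s\le i}a_s\varphi^{(s)}$ with $0\le a_s\le C$. For every $u$ we get

$$c\|\varphi\|_\infty\le a_0\,\varsigma\varphi(u)+\sum_{1\le s\le i}a_s|\varphi^{(s)}(u)| .$$

One of the terms on the right is at least $c\|\varphi\|_\infty/d$. Together with item 1, this proves item 2.

In item 3, $\varphi_{d-1}$ is a nonzero exponential and $\varphi_i(T)=0$ for $i<d-1$. Apply (8) with $u=T$ and use downward induction on $i$. □

**Lemma A.3.** *Grant Assumption 4.1. On the event $\{n_k\ge1\}$,*

$$\mathbb E\big[\varrho^2(\hat\theta_k,\theta_k^*)\mid Y^1,\dots,Y^n\big]\le CD/n_k .$$

*Proof.* We localize the affinity argument of Barron & Cover (1991). Condition on the labels. Write $\varepsilon^2=D/n_k$ and $\varrho(\theta)=\varrho(\theta,\theta_k^*)$. Let $\Lambda(\theta)$ be the likelihood ratio of $\theta$ to $\theta_k^*$ on the paths of class $k$. By Proposition 3.4, $\mathbb E[\Lambda(\theta)^{1/2}]\le e^{-2c_1n_k\varrho^2(\theta)}$ for some $c_1>0$. Summing over the net, define

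$$Z=\sum_\theta\Lambda(\theta)^{1/2}e^{c_1n_k\varrho^2(\theta)} .$$

Applying Assumption 4.1 $j+1$ times shows that at most $e^{(j+1)D}$ kernels of the net lie within $2^j\varepsilon$ of $h_k^*$. The sum of $e^{-c_1n_k(\mu-\mu^*)^2}$ over the net of baselines is bounded, because $n_k\varepsilon^2\ge1$. Thus

$$\mathbb E[Z]\le C\Big(e^D+\sum_{j\ge1}e^{(j+1)D-c_14^{j-1}D}\Big)\le e^{CD}.$$

By maximality, the net contains a nonrandom $\tilde\theta$ with $\varrho^2(\tilde\theta)\le2\varepsilon^2$. Since $\Lambda(\hat\theta_k)\ge\Lambda(\tilde\theta)$,

$$c_1n_k\varrho^2(\hat\theta_k)\le\log Z-\tfrac12\log\Lambda(\tilde\theta).$$

By Jensen's inequality and Proposition 3.4, the right side has expectation at most $CD+\frac{n_k}2\mathrm{KL}(P_{\theta_k^*},P_{\tilde\theta})\le CD$. □

## B Proofs of main results

*Proof of Proposition 3.4.* Put $\delta=h-h'$ and $\Phi=F_\theta-F_{\theta'}$. By (1), $F_\theta(\emptyset)=-\mu T$ and

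$$\log\big(\mu+h(t_2-t_1)\big)=F_\theta(t_1,t_2)-F_\theta(t_1)-F_\theta(t_2)+F_\theta(\emptyset)+\log\mu .$$

Therefore $|\mu-\mu'|=|\Phi(\emptyset)|/T$ and

$$|\delta(t_2-t_1)|\le C\big(|\Phi(t_1,t_2)|+|\Phi(t_1)|+|\Phi(t_2)|+|\Phi(\emptyset)|\big).$$

Integration over $S_2$ gives, for $s=1,2$,

$$|\mu-\mu'|^s+\|\delta\|_s^s\le C\int_{S_0\cup S_1\cup S_2}|\Phi|^s\,d\nu.$$

On $S_0\cup S_1\cup S_2$, the functions $F_\theta$ are uniformly bounded. There, $|\Phi|\le C|f_\theta-f_{\theta'}|$ and $|\Phi|\le C|\sqrt{f_\theta}-\sqrt{f_{\theta'}}|$. Both lower bounds follow.

The comparison of the Hellinger distance with the Kullback divergence is classical. Next,

$$\mathrm{KL}(P_\theta,P_{\theta'})=\mathbb E_\theta\int_0^T\Big(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_{\theta'}}-\lambda_\theta+\lambda_{\theta'}\Big)dt\le\underline\mu^{-1}\,\mathbb E_\theta\int_0^T(\lambda_\theta-\lambda_{\theta'})^2dt .$$

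For fixed $t$, split $N$ into its martingale part and its compensator. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\mathbb E_\theta\Big(\sum_{T_i<t}\delta(t-T_i)\Big)^2\le2\,\mathbb E_\theta\int_0^t\delta^2(t-u)\lambda_\theta(u)\,du+2\,\mathbb E_\theta\Big(\int_0^t\delta(t-u)\lambda_\theta(u)\,du\Big)^2\le C\int_0^t\delta^2 .$$

Integrating in $t$ yields $\mathrm{KL}\le C\varrho^2$.

Finally, construct the two processes by thinning the same Poisson measure. As long as they agree, they separate at rate $|\lambda_\theta-\lambda_{\theta'}|$. Hence

$$\mathrm{TV}\le\mathbb E_\theta\int_0^T|\lambda_\theta-\lambda_{\theta'}|\,dt\le T|\mu-\mu'|+\int_0^T\!\!\int_0^t|\delta(t-u)|\,\mathbb E_\theta[\lambda_\theta(u)]\,du\,dt,$$

and the last term is at most $C\|\delta\|_1$. □

*Proof of Proposition 3.5.* We use the classical sublevel set estimate (see Carbery et al., 1999). If $y$ is of class $C^s$ on an interval, $s\geq1$, and $|y^{(s)}|\ge\gamma>0$, then

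$$\mathrm{Leb}\{|y|\le\eta\}\le C_s(\eta/\gamma)^{1/s}.\tag{9}$$

Write $\ell=\ell_{jk}$, $f=f_{\theta_j^*}$, $b=\log(p_j^*/p_k^*)$, $\delta=h_j^*-h_k^*$ and $\sigma=\|\delta\|_{C^{r+1}}$. We work on the convex open set $S_m$.

*Step 1: upper bounds on derivatives.* With $h_\tau=h_k^*+\tau\delta\geq 0$ for $\tau\in[0,1]$, formula (1) gives

$$\ell-b=-\sum_i\int_0^{T-t_i}\delta+\int_0^1\sum_i\frac{\sum_{l<i}\delta(t_i-t_l)}{\mu^*+\sum_{l<i}h_\tau(t_i-t_l)}\,d\tau .\tag{10}$$

The denominators are at least $\underline\mu$. Consider derivatives of order at most $r+1$ along vectors of supremum norm at most one. Those of the denominators are bounded by $Cm$, and those of the numerators by $Cm\sigma$. For such vectors and $0\le s\le r+1$, the quotient rule yields

$$|\partial_{v_1}\cdots\partial_{v_s}(\ell-b)|\le Cm^C\sigma,\qquad\text{and likewise}\qquad|\partial_{v_1}\log f|\le Cm^2.\tag{11}$$

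The claim is trivial if $\eta\ge\Delta/2$ or if $\{|\ell|\le\eta\}$ does not meet $S_m$. Otherwise, Assumption 3.2 and (11) give $\Delta\le|b|+\sigma\le\Delta/2+Cm^C\sigma$, so $\Delta\le Cm^C\sigma$. It is then enough to prove the claim with $\sigma>0$ in place of $\Delta$, and we may assume $\eta\le\sigma$.

*Step 2: one derivative is large.* Let $\mathbf 1=(1,\dots,1)$. The last term of (10) is invariant under translation along $\mathbf 1$. Hence

$$\partial_{\mathbf 1}\ell=\sum_i\delta(T-t_i),\qquad\partial_{t_i}^s\partial_{\mathbf 1}\ell=(-1)^s\delta^{(s)}(T-t_i)\quad(1\le s<r).$$

Fix $x\in S_m$. If $\varsigma\delta(T-t_i)\ge\sigma/L$ for all $i$, then $|\partial_{\mathbf 1}\ell(x)|\ge\sigma/L$. Otherwise, (3) gives $i$ and $1\le s<r$ with $|\partial_{t_i}^s\partial_{\mathbf 1}\ell(x)|\ge\sigma/L$.

In the second case, let $\mathbf e_i$ be the $i$-th basis vector. The polynomial $z\mapsto\partial^{s+1}_{\mathbf e_i+z\mathbf 1}\ell(x)$ has degree at most $r$, and its linear coefficient is $(s+1)\partial_{t_i}^s\partial_{\mathbf 1}\ell(x)$. By equivalence of norms on such polynomials, its modulus is at least $c\sigma$ at some $z\in[0,1]$. Also $1\le|\mathbf e_i+z\mathbf 1|_\infty\le2$.

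In both cases, there are $v$ with $|v|_\infty=1$ and an order $s\in\{1,\dots,r\}$ such that

$$|\partial_v^s\ell(x)|\ge c_1\sigma,\tag{12}$$

where $c_1>0$ does not depend on $m$ or $x$.

*Step 3: a local estimate.* Partition $[0,T)^m$ into half-open cubes of side $\rho=T/M$, where $M=\lceil C_1m^{C_1}\rceil\ge m^2$ and $C_1$ is a large constant. For a cube $Q$ meeting $S_m$, choose $x\in Q\cap S_m$ and take $v,s$ from (12). If $C_1$ is large enough, (11) implies $|\partial_v^s\ell|\ge c_1\sigma/2$ on the convex set $Q\cap S_m$.

Apply (9) on each line parallel to $v$. The part of that line lying in $Q\cap S_m\cap\{|\ell|\le\eta\}$ has length at most $C|v|_2(\eta/\sigma)^{1/r}$. The projection of $Q$ on $v^\perp$ has volume $\rho^{m-1}|v|_1/|v|_2$. By Fubini's theorem,

$$\nu\big(Q\cap S_m\cap\{|\ell|\le\eta\}\big)\le Cm\rho^{m-1}(\eta/\sigma)^{1/r}\le Cm^C\rho^m(\eta/\sigma)^{1/r}.\tag{13}$$

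*Step 4: summation.* A cube may have only a small part inside $S_m$, so we compare it with a nearby cube that lies entirely inside. If $Q=\prod_i[l_i\rho,(l_i+1)\rho)$ meets $S_m$, then $l_1\le\dots\le l_m\le M-1$. Set $\rho'=T/(M+m)$ and

$$Q'=\prod_{i=1}^m\big((l_i+i-1)\rho',\ (l_i+i)\rho'\big).$$

The cubes $Q'$ are disjoint and contained in $S_m$. Their volume is $\rho^m(1+m/M)^{-m}\ge\rho^m/e$. Every point of $Q'$ is within supremum distance $(m+1)\rho$ of every point of $Q$. For $C_1$ large, (11) thus gives $\sup_{Q\cap S_m}f\le e\inf_{Q'}f$. It follows that

$$\sum_Q\rho^m\sup_{Q\cap S_m}f\le e^2\int_{S_m}f\,d\nu=e^2P_{\theta_j^*}(N_T=m).$$

Multiply (13) by $\sup_{Q\cap S_m}f$ and sum over $Q$ to conclude. □

*Proof of Corollary 3.6.* We adapt the two comparison arguments of Audibert & Tsybakov (2007). When proving the bound involving $e_s$, we may assume $e_s\le p_0/2$, since $\mathcal E(g)\le1$.

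The empty path contributes at most $\max_ip_i^*-p^*_{g(\emptyset)}\le2e_s$ to (2). By Assumption 3.2, this contribution vanishes unless $2e_s\ge\Delta$. It therefore satisfies both bounds.

Now consider a path of $S_m$, $m\ge1$, at which $g^*=j$, $g=k$ and $q_j^*>q_k^*$. Proposition 3.5 applies to the pair $(j,k)$. At this path, $q_k\ge q_j$ and $q_j^*-q_k^*\le q_j^*\ell_{jk}$.

By (1), $|\log(q_i/q_i^*)|\le Cm^2e_\infty$ on $S_m$ for all $i$. Hence $0<\ell_{jk}\le Cm^2e_\infty$. The nonempty paths contribute at most

$$C\sum_{j,k}\sum_{m\ge1}m^Ce_\infty(e_\infty/\Delta)^{1/r}P_{\theta_j^*}(N_T=m)\le Ce_\infty(e_\infty/\Delta)^{1/r},$$

by Proposition 3.5 and Lemma A.1.

For the second bound, let $\eta\in(0,1]$. In the same way, the paths with $\ell_{jk}\le\eta$ contribute at most $C\eta(\eta/\Delta)^{1/r}$. If $\ell_{jk}>\eta$, then $\sqrt{q_j^*}-\sqrt{q_k^*}\ge\eta\sqrt{q_j^*}/4$. Using $q_k\ge q_j$, we obtain

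$$q_j^*-q_k^*\le\frac8\eta\Big(\sqrt{q_j^*}-\sqrt{q_k^*}\Big)^2\le\frac{16}\eta\sum_i\Big(\sqrt{q_i}-\sqrt{q_i^*}\Big)^2 .$$

By Proposition 3.4, the right side has integral at most $Ce_2^2/\eta$. Take $\eta=(e_2^{2r}\Delta)^{1/(2r+1)}$, or let $\eta\to0$ if $e_2=0$. □

*Proof of Theorem 4.2.* We have $\mathbb E\sum_k(\hat p_k-p_k^*)^2\le1/n$, so the empty path contributes at most $2/\sqrt n$ on average. The other paths contribute at most $2\int\max_k|\hat q_k-q_k^*|\,d\nu$, where $\hat q_k=\hat p_kf_{\hat\theta_k}$.

Let $\bar f=\max_k(f_{\theta_k^*}\vee f_{\hat\theta_k})$. Clearly $\int\bar f\,d\nu\le2K$. If $h\le\bar h$ and $\int_0^T(\bar h-h)\le a$, then (1) gives

$$f_{(\mu,h)}\le e^{\overline\mu T+aN_T}f_{(\overline\mu,\bar h)}.$$

Lemma A.1 then shows that $\int\bar f\,d\nu\le C\mathcal N_0$. Moreover $|\hat q_k-q_k^*|\le\bar f^{1/2}w_k$, where

$$w_k=|\hat p_k-p_k^*|\sqrt{f_{\theta_k^*}}+2\hat p_k\Big|\sqrt{f_{\hat\theta_k}}-\sqrt{f_{\theta_k^*}}\Big| .$$

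By the Cauchy–Schwarz inequality,

$$\int\max_k|\hat q_k-q_k^*|\,d\nu\le C(K\wedge\mathcal N_0)^{1/2}\Big(\sum_k\int w_k^2\,d\nu\Big)^{1/2}.$$

Proposition 3.4 and Lemma A.3 yield

$$\mathbb E\sum_k\int w_k^2\,d\nu\le\frac2n+C\,\mathbb E\sum_{k:n_k\ge1}\frac{n_k^2}{n^2}\frac D{n_k}\le\frac{CD}n .$$

Jensen's inequality completes the proof. □

*Proof of Theorem 4.3.* Since $n_k$ is binomial, $\mathbb E[1/(n_k\vee1)]\le2/(np_0)$. As $\varrho$ is bounded, Lemma A.3 gives $\mathbb E[e_2^2]\le CD/n$. Under the norm comparison, $e_\infty\le Le_2$. Apply Corollary 3.6 and Jensen's inequality, noting that the exponents $1+1/r$ and $1+1/(2r+1)$ are at most $2$. □

*Proof of Theorem 4.4.* By Lemma A.2, $J$ is a bi-Lipschitz map from $(\mathcal H,\|\cdot\|_2)$ onto a subset of $\mathbb R^d$. Hence Assumption 4.1 holds with a constant $D$. The same lemma gives Assumption 3.3 with $r=d$ and the norm comparison of Theorem 4.3, with one constant $L$ for the whole family. The upper bound is the smaller of (7) and the bound of Theorem 4.2.

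For the lower bound, put $\tau=n^{-1/2}$ and $z=C_1(\Delta\vee\tau)$, where $C_1\ge1$ is chosen below. Taking $n_0$ large and $\Delta_0$ small then makes $z$ as small as needed. Since $\mathcal H$ is full, it contains $h,h'$ with $J(h-h')=(0,\dots,0,z)$. After exchanging them if necessary, Lemma A.2 and Taylor's formula show that $\delta=h-h'$ satisfies

$$0\le\delta(T-t)\le Czt^{d-1},\qquad cz\le\sigma:=\int_0^T\delta\le Cz .$$

These constants do not depend on $C_1$. Choose $C_1$ so that $\sigma\ge4K\Delta\vee2\tau$.

Consider two models with the same baseline and with kernels $h_1^*=h$ and $h_2^*=\dots=h_K^*=h'$. Their weights are proportional to $(e^{\sigma\pm\tau},1,\dots,1)$. For $z$ small, all weights exceed $p_0$, and $p_1^*-p_2^*\ge\sigma/(4K)\ge\Delta$. Both models thus belong to $\mathcal M(\Delta)$.

For a path with a single event at time $t$, and for $k\ge2$, formula (1) gives

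$$\ell_{1k}(t)=\sigma\pm\tau-\int_0^{T-t}\delta=\pm\tau+\int_{T-t}^T\delta .$$

The last integral lies in $[0,\tau/2]$ when $t\le w:=c(\tau/z)^{1/d}$, with $c$ small enough that also $w<T$. On these paths, $q_1^*-q_k^*\ge c\tau$ in the first model and $q_1^*-q_k^*\le-c\tau$ in the second. By (2), every classifier satisfies

$$\mathcal E_+(g)+\mathcal E_-(g)\ge c\tau w .$$

The two models differ only through the law of $\mathbf 1_{\{Y=1\}}$, whose logits differ by $2\tau$. The Kullback divergence between the laws of the two samples is therefore at most $n(2\tau)^2/8=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating the last display against the minimum of the two laws gives

$$\max_\pm\mathbb E_\pm[\mathcal E_\pm(\tilde g)]\ge c\tau w\ge c\,n^{-1/2}(1\vee n\Delta^2)^{-1/(2d)}.\qquad\square$$

*Proof of Corollary 4.5.* Assumption 3.2 holds with $p_0$ and $\Delta$ independent of $n$. Item 1 follows from Theorem 4.4 and, when distinct kernels do not meet, from (7) with $r=1$. In item 2, Assumption 3.3 holds for some $r$, and $D=O(\log n)$. Then (6) gives the rate $(\log n/n)^{(r+1)/(2r+1)}$. □

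*Proof of Proposition 4.6.* Let $\mathcal H_0$ be a countable subset of $\mathcal H$ that is dense in it for the norm of $L^1[0,T]$. Let $\mathcal B$ consist of the sets $\{h>h'\}$ with $h,h'\in\mathcal H_0$. Since $\{\psi_+>\tilde\psi_+\}=\{\psi>0\}\cap\{\psi-\tilde\psi>0\}$, the class $\mathcal B$ has VC dimension at most $Cd$. We use the standard bound $C\sqrt{V/n}$ on the expected uniform deviation of an empirical measure over a class of VC dimension at most $V$ (Devroye & Lugosi, 2001, Chapters 3 and 4).

Condition on the labels and fix $k$ with $n_k\ge1$. Let $U=(T_2\wedge T)-T_1$ for a nonempty path, where $T_2=\infty$ if $N_T=1$. Let $U=0$ for the empty path. Under $P_{\theta_k^*}$,

$$G(u):=P(U>u)=\big(1-e^{-\mu^*(T-u)}\big)e^{-\int_0^u(\mu^*+h_k^*)}\ge c(T-u),$$

$$Q(E):=P(N_T\ge2,\ U\in E)=\int_E(\mu^*+h_k^*)\,G .$$

Let $\hat G,\hat Q$ be the empirical versions in class $k$. Let $\tilde\mu_k$ minimize $|1-e^{-\mu T}-\hat G(0)|$ over $[\underline\mu,\overline\mu]$. Let $\tilde h_k$ minimize over $\mathcal H_0$, up to $1/n$, the criterion

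$$\sup_{E\in\mathcal B}\Big|\hat Q(E)-\int_E(\tilde\mu_k+h)\,\hat G\Big| .$$

This criterion differs from $\sup_{E\in\mathcal B}|\int_E(h-h_k^*)G|$ by at most

$$Z=\sup_{E\in\mathcal B}|\hat Q(E)-Q(E)|+(\overline\mu+A)\int_0^T|\hat G-G|+T|\tilde\mu_k-\mu^*|,$$

and $\mathbb E[Z]\le C\sqrt{d/n_k}$. By density, $\sup_{E\in\mathcal B}|\int_E(\tilde h_k-h_k^*)G|\le2Z+1/n$. Apply this to the sets $\{\tilde h_k>h\}$ and $\{h>\tilde h_k\}$, and let $h\in\mathcal H_0$ tend to $h_k^*$. This gives $c\|\tilde h_k-h_k^*\|_1\le4Z+2/n$.

Let $\tilde g$ be the plug-in rule built from $\hat{\mathbf p}$ and these estimators. By the first paragraph of the proof of Theorem 4.2 and the total variation bound of Proposition 3.4,

$$\mathbb E[\mathcal E(\tilde g)]\le C\,\mathbb E\sum_k\Big(|\hat p_k-p_k^*|+\sqrt{\hat p_kd/n}\Big)\le C\sqrt{Kd/n}.\qquad\square$$

*Proof of Theorem 4.7.* Let $P_1,\dots,P_M$ be the path laws given by the $M$ kernels. By Proposition 3.4, their pairwise Kullback divergences are at most $C\varepsilon^2$, and their total variation distances are at least $c_1\kappa\varepsilon$. Put $n'=\lceil C_1n/\kappa^2\rceil$, with $C_1\geq1$ to be chosen.

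We first build a prior on pairs of kernels. Draw $I$ uniformly in $\{1,\dots,M\}$, and then a sample $W$ of size $n'$ from $P_I$. Given $W$, draw $I'$ from the posterior law of $I$, independently of $I$. The triples $(I,I',W)$ and $(I',I,W)$ have the same law.

Given these variables, draw independently $U\sim P_I^{\otimes n}$, $U'\sim P_{I'}^{\otimes n}$ and $n$ uniform labels. The $i$-th training path is $U_i$ if the $i$-th label is $1$, and $U_i'$ otherwise. Given $(I,I')$, this is a learning sample from the model with class laws $P_I$ and $P_{I'}$. With $E=\{\tilde g=1\}$, formula (2) reads

$$2\mathcal E(\tilde g)=\mathrm{TV}(P_I,P_{I'})-\big(P_I(E)-P_{I'}(E)\big).\tag{14}$$

We bound the last term by a change of measure, as in Xu & Raginsky (2017). Let $\hat P_W$ be the empirical measure of $W$, and put $X=P_I(E)-\hat P_W(E)$. Let $\mathbb Q$ be the joint law obtained by drawing $U'$ from $P_I^{\otimes n}$ instead. Then $\mathrm{KL}(\mathbb P,\mathbb Q)\le Cn\varepsilon^2$.

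Under $\mathbb Q$, the set $E$ is independent of $W$ given $I$. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}[e^{sX}]\le e^{s^2/(8n')}$. By the Donsker–Varadhan inequality,

$$s\,\mathbb E[X]\le Cn\varepsilon^2+\frac{s^2}{8n'}\qquad\text{for all }s>0,$$

so $\mathbb E[X]\le C\varepsilon\sqrt{n/n'}$. Given $I'$, the sample $W$ has law $P_{I'}^{\otimes n'}$, so the same argument bounds $\mathbb E[\hat P_W(E)-P_{I'}(E)]$. For $C_1$ large, we obtain

$$\mathbb E[P_I(E)-P_{I'}(E)]\le c_1\kappa\varepsilon/8 .$$

The mutual information of $I$ and $I'$ is at most that of $I$ and $W$, hence at most $Cn'\varepsilon^2$. This is less than $(\log M)/8$ if the constant $c$ in the hypothesis is small. By Fano's inequality, it is also at least the Bernoulli divergence $\mathrm{kl}(\mathbb P(I=I'),1/M)$. Since $\mathrm{kl}(x,1/M)\ge(\log M)/8$ for $x\ge3/4$ and $M\ge2$, we get $\mathbb P(I\ne I')\ge1/4$. Taking expectations in (14) gives $\mathbb E[\mathcal E(\tilde g)]\ge c_1\kappa\varepsilon/16$. □

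*Proof of Corollary 4.8.* The upper bounds follow from Theorem 4.2. In item 3, the classical entropy bound $C\varepsilon^{-1/s}$ for Hölder balls allows $D=Cn^{1/(2s+1)}$.

For the lower bounds, fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)$. For $1\le m\le2n$ and a small constant $c_0$, put $\xi=c_0\sqrt{m/n}$ and

$$h_\omega(u)=\xi\sum_{i=1}^m\omega_i\,\psi(2mu/T-i+1),\qquad\omega\in\{0,1\}^m .$$

The Varshamov–Gilbert bound provides $M\ge2\vee e^{m/8}$ words at mutual Hamming distance at least $m/4$. Their kernels satisfy $\|h_\omega-h_{\omega'}\|_2\le T\xi$ and $\|h_\omega-h_{\omega'}\|_1\ge c\xi$. For $c_0$ small, Theorem 4.7 gives the lower bound $c\sqrt{m/n}$ for every family that contains all the $h_\omega$.

For item 2, take $m=d$. For item 3, take $m=\lceil n^{1/(2s+1)}\rceil$. The Hölder norms are then at most $C\xi m^s\le Cc_0$, so the kernels lie in the ball when $c_0$ is small.

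For item 1, put $y=n/d$ and $m=\lceil\frac d4\log(ey)\rceil$, and let $\mathcal H=\{h_\omega:\omega\in\{0,1\}^m\}$. Then

$$m\le d\Big(\frac54+\frac14\log y\Big)\le2d\sqrt y,\qquad\text{so}\qquad\xi\le\sqrt2\,c_0\,y^{-1/4}.$$

If $\varepsilon\ge\xi$, one ball of radius $\varepsilon$ covers $\mathcal H$. If $\varepsilon<\xi$ and $c_0$ is small, then

$$\log|\mathcal H|\le m\le d\Big(\frac54+\frac14\log y\Big)\le d\log(eA/\varepsilon).$$

Hence $\mathcal H$ satisfies (5), and $\sqrt{m/n}\ge\frac12\sqrt{d\log(en/d)/n}$. □
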